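# Spectrum of a Gaussian threshold-linear expansion from Fourier series on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract** Cerebellar granule cells are often modeled as a layer of rectified linear neurons with random weights and a common threshold. Xie et al. (2023) related the coding level of such a layer to learning by characterizing the eigenvalues of its kernel, assuming infinite width, Gaussian weights, and inputs uniform on the unit sphere in $D$ dimensions. Their decay estimate uses ultraspherical polynomials, a contour integral, and a saddle point approximation. Here we give a short proof of their characterization under the same assumptions, for every $D\ge2$ and every threshold. Testing one spherical harmonic per frequency reduces the estimate to a Fourier coefficient of a clipped cosine. The resulting bound has order $k^{-D-2}$ at frequency $k\ge2$, is uniform in the threshold, and is attained at zero threshold for even $k$. The same identity gives the exact asymptotic tail at each fixed nonzero threshold. It follows that the coding levels in $(0,1/2]$ that maximize the trace-normalized eigenvalue at frequency $k$ tend to zero as $k$ grows.

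## Introduction

The cerebellar cortex re-expresses its mossy fiber input in a far larger population of granule cells. Classical theories hold that few of these cells should respond at a time (Marr, 1969; Albus, 1971), yet imaging has revealed dense responses (Knogler et al., 2017). Xie et al. (2023) proposed that the appropriate fraction of active cells, the coding level, varies with the task. In their account, the firing threshold redistributes the eigenvalues of the network's kernel between slowly and rapidly varying functions.

That study does not label a theorem. Its central mathematical result, derived in Section 3.3 of its Appendix, is a description of these eigenvalues at an arbitrary threshold: an explicit formula, a symmetry between coding levels $f$ and $1-f$ at frequencies $k\ge2$, and a power-law bound at high frequency. We take this as its main theorem. The study then inserts the eigenvalues into an approximate learning curve from other work (Canatar et al., 2021; Simon et al., 2021) and locates optimal coding levels numerically. We do not prove that approximation or those numerical findings.

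The difficult part of the theorem is the power law. The original derivation writes the coefficients as high-order derivatives and estimates them in the complex plane. We show that the estimate needs neither step. All spherical harmonics of one frequency share an eigenvalue, so we may compute with whichever is most convenient. The choice $(x_1+ix_2)^k$ leaves one trigonometric integral and one moment of a radius.

## Results

We use the infinite-width model of Xie et al. (2023). Inputs $\mathbf x$ are uniform on the unit sphere $\mathbb S^{D-1}$, with $D\ge2$ fixed. A neuron has weights $\mathbf w\sim\mathcal N(0,\mathbf I_D)$ and responds with $(\mathbf w\cdot\mathbf x-\theta)_+$, where $t_+=\max(t,0)$. The coding level is $f=\Pr(G>\theta)$ for a standard normal $G$. The kernel and its operator are

$$
K_\theta(\mathbf x,\mathbf x')=\mathbb E_{\mathbf w}\big[(\mathbf w\cdot\mathbf x-\theta)_+(\mathbf w\cdot\mathbf x'-\theta)_+\big],\qquad
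(\mathcal T_\theta y)(\mathbf x)=\mathbb E_{\mathbf x'}\big[K_\theta(\mathbf x,\mathbf x')\,y(\mathbf x')\big].\tag{1}
$$

These assumptions apply to all statements in this section.

### Eigenvalues at an arbitrary threshold

A spherical harmonic of frequency $k$ is a homogeneous harmonic polynomial of degree $k$, restricted to the sphere. By rotational symmetry (see Methods), for each real $s$ there is a number $a_k(s)$ such that

$$
\mathbb E_{\mathbf x}\big[(\mathbf u\cdot\mathbf x-s)_+\,Y(\mathbf x)\big]=a_k(s)\,Y(\mathbf u)\tag{2}
$$

for every such harmonic $Y$ and every unit vector $\mathbf u$. The following is the result of Xie et al. (2023), with the decay bound made explicit and uniform in the threshold.

**Theorem 1.** *Let $\theta,s\in\mathbb R$ and $r=\|\mathbf w\|$.*

**(a) Eigenvalues.** *Every harmonic of frequency $k\ge0$ is an eigenfunction of $\mathcal T_\theta$, with eigenvalue*

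$$
\lambda_k(\theta)=\mathbb E\big[r^2a_k(\theta/r)^2\big].\tag{3}
$$

*If the weights are instead uniform on the unit sphere, the eigenvalue is $a_k(\theta)^2$.*

**(b) Symmetry.** *For $k\ge2$, $a_k(-s)=(-1)^ka_k(s)$. Hence $\lambda_k(-\theta)=\lambda_k(\theta)$, and $\lambda_k(0)=0$ for odd $k\ge3$.*

**(c) Decay.** *For $k\ge2$,*

$$
|a_k(s)|\le B_k,\qquad \lambda_k(\theta)\le DB_k^2,\qquad
B_k=\frac{\Gamma(\frac D2)\,\Gamma(\frac{k-1}2)}{4\pi\,\Gamma(\frac{k+D+1}2)}\sim\frac{\Gamma(\frac D2)}{4\pi}\Big(\frac2k\Big)^{D/2+1}.\tag{4}
$$

*Both inequalities are equalities when $k$ is even and the threshold is zero.*

**(d) Closed form.** *Let $q_k(t)=(1-t^2)^{k+(D-3)/2}$ and $c_k=\Gamma(\frac D2)\big/\big(2^k\sqrt\pi\,\Gamma(k+\frac{D-1}2)\big)$. For $|s|<1$,*

$$
a_0(s)=c_0\!\int_s^1\!(t-s)q_0(t)\,dt,\qquad a_1(s)=c_1\!\int_s^1\! q_1(t)\,dt,\qquad a_k(s)=(-1)^kc_k\,q_k^{(k-2)}(s)\quad(k\ge2).\tag{5}
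$$

*For $s\ge1$ every $a_k(s)$ is zero. For $s\le-1$, $a_0(s)=-s$, $a_1(s)=1/D$, and the others are zero.*

### One harmonic reduces the sphere to a circle

Write $x_1+ix_2=\rho e^{i\varphi}$. The angle $\varphi$ is uniform and independent of the radius $\rho$. Choosing $Y=(x_1+ix_2)^k$ and $\mathbf u=\mathbf e_1$ in Equation 2 gives

$$
a_k(s)=\mathbb E_\rho\Big[\rho^{k+1}\cdot\frac1\pi\int_0^\pi(\cos\varphi-s/\rho)_+\cos k\varphi\,d\varphi\Big].\tag{6}
$$

The decay rate can be read from the two factors. The inner one is a Fourier coefficient of a clipped cosine. For $k\ge2$ its magnitude is at most $1/(\pi(k^2-1))$, wherever the clipping occurs. The outer one has mean of order $k^{1-D/2}$, and the product of this mean and that bound is exactly $B_k$. The complete proof of Theorem 1 is in Sections 1–3 of the Appendix.

### The threshold sets the height of the spectral tail

The remaining results go beyond the original theorem and are not needed for its proof. First, Equation 6 shows that the exponent in Theorem 1 is exact at nonzero thresholds too (Appendix, Section 4).

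**Theorem 2.** *For each fixed $\theta\ne0$, as $k\to\infty$,*

$$
\lambda_k(\theta)\sim\tfrac12\,e^{-\theta^2/2}\,DB_k^2.\tag{7}
$$

### High frequencies favor sparse codes

To compare coding levels, we divide by the trace $m(\theta)=K_\theta(\mathbf x,\mathbf x)$, as in Figure 4E of Xie et al. (2023), and set $\mu_k(\theta)=\lambda_k(\theta)/m(\theta)$.

**Corollary.** *(a) If $0<\theta<\theta'$, then $\mu_k(\theta')>\mu_k(\theta)$ for all sufficiently large $k$. (b) For each $k$, the function $\mu_k$ attains its maximum over $\theta\ge0$. Any sequence of maximizers satisfies $\theta_k\to\infty$, so the corresponding coding levels are positive and tend to zero.*

The proof is in Section 5 of the Appendix. To interpret $\mu_k$, consider a readout $\hat y$ that starts at zero and learns a target $y$ from independent samples $\mathbf x_n$ by the rule

$$
\hat y\leftarrow\hat y+\eta\,\big(y(\mathbf x_n)-\hat y(\mathbf x_n)\big)\,K_\theta(\cdot,\mathbf x_n)/m(\theta),\qquad 0<\eta\le1.
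$$

Each step multiplies the mean residual by $I-\eta\mathcal T_\theta/m(\theta)$. If $y$ is a harmonic of frequency $k$, the mean residual after $P$ steps is therefore $(1-\eta\mu_k)^Py$. By the Corollary, no coding level in $(0,1/2]$ minimizes it for all frequencies.

## Discussion

The symmetry and decay of the spectrum both come from the shape of a clipped cosine. Its corners contribute a factor $k^{-2}$ to $a_k$, and the input dimension enters only through the distribution of $\rho$.

### Relationship to previous derivations

At zero threshold, Bach (2017) evaluated the coefficients explicitly and found their decay and the vanishing of odd frequencies (see also Basri et al., 2019). Recent analyses still rely on that computation (Chizat et al., 2026), and He et al. (2026) treat randomly drawn biases. Chun and Lee (2023) study fixed coding levels in deep networks.

The closest work is Xie et al. (2023). Our proofs of parts (a) and (d) are condensed forms of their steps, and applying Equation 2 twice is standard (Bach, 2017; Wu and Long, 2022). The simplification lies in parts (b) and (c). Their decay argument starts from Equation 5, applies Cauchy's formula, and deforms the contour through two complex saddle points. It discards a lower-order term in the exponent and does not track how the error depends on the threshold. Equation 6 replaces this argument with an exact calculation. Its bound is uniform in $s$, so it passes directly through the average in Equation 3.

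Two other routes lead to the decay rate. Bietti and Bach (2021) deduce eigenvalue asymptotics from expansions of a kernel and its derivatives at overlaps $\pm1$. Their theorem is more general and offers another approach to Theorem 2, but it has a substantial proof of its own. Alternatively, Equation 5 is a multiple of $(1-s^2)^{(D+1)/2}$ times a Gegenbauer polynomial, so one can quote classical estimates for these polynomials (Szegő, 1975, Chapters 7 and 8). In that language, Equation A5 below is Darboux's formula, and the bound on $a_k$ amounts to an inequality that we attribute, from memory, to Durand (1975). We claim no novelty for either. Both routes place the difficulty in a quoted estimate, whereas our proof of part (c) uses no orthogonal polynomials.

The harmonic $(x_1+ix_2)^k$ is itself a classical tool, underlying Laplace's integral for Legendre polynomials (Atkinson and Han, 2012). Formulas of Dirichlet–Mehler type also convert ultraspherical coefficients into Fourier coefficients of an Abel-type transform (De Micheli and Viano, 2011). Equation 6 belongs to this family of ideas. Our contribution is to integrate the activation function over the angle first, after which only a positive moment remains.

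### Assumptions and generalizations

We have not treated finite width, sparse connectivity, or nonuniform inputs. The Corollary concerns normalized eigenvalues and mean residuals. It does not locate the minimum of the mean squared generalization error, which also depends on sampling variance.

The decay argument extends to activations $(t-s)_+^p$ with integer $p\ge1$. Equation 6 then contains $\rho^{k+p}$ and a Fourier coefficient of $(\cos\varphi-v)_+^p$, where $v=s/\rho$. For $|v|\ge1$ this coefficient vanishes when $k>p$. For $|v|<1$ the function has $p-1$ continuous derivatives and a piecewise smooth $p$th derivative whose total variation is bounded independently of $v$. Integration by parts then bounds the coefficient by $O(k^{-p-1})$. Thus $a_k=O(k^{-D/2-p})$ and $\lambda_k=O(k^{-D-2p})$, uniformly in the threshold.

## Methods

### Conventions

All averages on the sphere use the uniform probability measure. Our $\lambda_k$ agrees with that of Xie et al. (2023), and their $a_k$ is ours multiplied by the area of $\mathbb S^{D-1}$. Harmonics may have complex coefficients. They span a dense subspace of $L^2(\mathbb S^{D-1})$ (Atkinson and Han, 2012, Chapter 2), so Theorem 1 accounts for all eigenvalues.

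### Rotational symmetry

The Funk–Hecke theorem says that for each continuous $g$ on $[-1,1]$ there is a number $\gamma_k(g)$ such that

$$
\mathbb E_{\mathbf x}[g(\mathbf u\cdot\mathbf x)Y(\mathbf x)]=\gamma_k(g)\,Y(\mathbf u)
$$

for all unit $\mathbf u$ and all harmonics $Y$ of frequency $k$. Equation 2 is the case $g(t)=(t-s)_+$.

We recall the standard proof. Rotate so that $\mathbf u=\mathbf e_1$, and average $Y$ over the orthogonal maps fixing $\mathbf e_1$. This changes neither $Y(\mathbf e_1)$ nor the expectation. The average is a harmonic polynomial $\sum_jb_jx_1^{k-2j}(x_2^2+\dots+x_D^2)^j$ with $b_0=Y(\mathbf e_1)$, and Laplace's equation gives

$$
(2j+2)(2j+D-1)\,b_{j+1}=-(k-2j)(k-2j-1)\,b_j.
$$

The average is therefore $Y(\mathbf e_1)$ times a polynomial that does not depend on $Y$, which proves the claim.

### Integral formula for the multiplier

Only part (d) of Theorem 1 uses the textbook value of $\gamma_k$. The Funk–Hecke and Rodrigues formulas (Atkinson and Han, 2012, Chapter 2) give, for $D\ge2$ and continuous $g$,

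$$
\gamma_k(g)=(-1)^kc_k\int_{-1}^1g(t)\,q_k^{(k)}(t)\,dt.\tag{8}
$$

## Appendix 1

### 1 Eigenvalues of the kernel

Write $\mathbf w=r\mathbf u$, with $\mathbf u$ uniform on the sphere and independent of $r$. Then $(\mathbf w\cdot\mathbf x-\theta)_+=r(\mathbf u\cdot\mathbf x-\theta/r)_+$. For a harmonic $Y$ of frequency $k$, two applications of Equation 2 give

$$
\mathcal T_\theta Y(\mathbf x)=\mathbb E_{r,\mathbf u}\big[r^2(\mathbf u\cdot\mathbf x-\theta/r)_+\,a_k(\theta/r)\,Y(\mathbf u)\big]=\mathbb E_r\big[r^2a_k(\theta/r)^2\big]\,Y(\mathbf x).
$$

Fubini's theorem applies because each response is at most $r+|\theta|$. Weights on the unit sphere correspond to $r\equiv1$. This proves Theorem 1(a).

### 2 Reduction to the circle

Let $k\ge2$. The polynomial $(x_1+ix_2)^k=\rho^ke^{ik\varphi}$ is harmonic and equals $1$ at $\mathbf e_1$, so Equation 2 gives

$$
a_k(s)=\mathbb E\big[(x_1-s)_+(x_1+ix_2)^k\big]=\mathbb E\big[\rho^{k+1}(\cos\varphi-s/\rho)_+\,e^{ik\varphi}\big].
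$$

Here $\rho>0$ almost surely. Rotational invariance makes $\varphi$ uniform and independent of $\rho$, and averaging over $\varphi$ gives Equation 6.

#### 2.1 The angular integral

Define $\Psi_k$ by

$$
\int_0^\pi(\cos\varphi-v)_+\cos k\varphi\,d\varphi=\frac{\Psi_k(v)}{k^2-1}.
$$

If $|v|\ge1$, the clipped cosine is either $0$ or $\cos\varphi-v$, so $\Psi_k(v)=0$. If $v=\cos\alpha$ with $0<\alpha<\pi$, integration by parts turns the integral into $\frac1k\int_0^\alpha\sin\varphi\sin k\varphi\,d\varphi$. Hence

$$
\Psi_k(\cos\alpha)=\cos\alpha\,\frac{\sin k\alpha}{k}-\sin\alpha\cos k\alpha,\tag{A1}
$$

since the right side vanishes at $\alpha=0$ and has derivative $\frac{k^2-1}{k}\sin\alpha\sin k\alpha$. The Cauchy–Schwarz inequality and the substitutions $\alpha\mapsto\pi-\alpha$ and $\alpha=\pi/2$ give, respectively,

$$
|\Psi_k(v)|\le1,\qquad\Psi_k(-v)=(-1)^k\Psi_k(v),\qquad\Psi_k(0)=-\cos(k\pi/2).\tag{A2}
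$$

#### 2.2 The radial moment

The length of a standard Gaussian vector in $\mathbb R^d$ has $n$th moment $2^{n/2}\Gamma(\frac{d+n}2)/\Gamma(\frac d2)$. The length of $(w_1,w_2)$ is distributed as $r\rho$ with independent factors. Dividing the moment for $d=2$ by that for $d=D$ gives

$$
\mathbb E\rho^{k+1}=\frac{\Gamma(\frac{k+3}2)\,\Gamma(\frac D2)}{\Gamma(\frac{k+D+1}2)}=\pi(k^2-1)B_k.\tag{A3}
$$

Equation 6 now reads

$$
a_k(s)=B_k\,\frac{\mathbb E\big[\rho^{k+1}\Psi_k(s/\rho)\big]}{\mathbb E\big[\rho^{k+1}\big]}.\tag{A4}
$$

This weighted average inherits the three properties in Equation A2:

$$
|a_k(s)|\le B_k,\qquad a_k(-s)=(-1)^ka_k(s),\qquad a_k(0)=-B_k\cos(k\pi/2).
$$

The statements about $\lambda_k$ follow from Equation 3 and $\mathbb Er^2=D$. The asymptotic form of $B_k$ follows from $\Gamma(z+b)/\Gamma(z)\sim z^b$. This proves Theorem 1(b) and (c).

### 3 Closed form of the coefficients

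For $|s|<1$, Equation 8 gives

$$
a_k(s)=(-1)^kc_k\int_s^1(t-s)\,q_k^{(k)}(t)\,dt.
$$

This is the stated formula for $k=0$, and one integration by parts gives the formula for $k=1$. For $k\ge2$, the integrand has antiderivative $(t-s)q_k^{(k-1)}(t)-q_k^{(k-2)}(t)$. It vanishes at $t=1$ because $k+\frac{D-3}2>k-1$, so the integral equals $q_k^{(k-2)}(s)$.

For $s\ge1$ the response is identically zero. For $s\le-1$ we have $a_k(s)=\mathbb E[(x_1-s)(x_1+ix_2)^k]$, which equals $-s$ for $k=0$, $1/D$ for $k=1$, and $0$ for $k\ge2$. This proves part (d) and completes the proof of Theorem 1. ∎

### 4 The tail at a nonzero threshold

Put $\nu=(D-2)/2$. We first show that, for each fixed $\alpha\in(0,\pi)$,

$$
\frac{a_k(\cos\alpha)}{B_k}=-(\sin\alpha)^{D/2}\cos\Big((k+\nu)\alpha-\frac{\nu\pi}2\Big)+o(1).\tag{A5}
$$

For $D=2$ we have $\rho=1$, and this follows from Equation A1. For $D\ge3$, the variable $1-\rho^2$ has density $\nu t^{\nu-1}$ on $(0,1)$. Substituting $\rho^2=1-2\tau/k$ turns the ratio in Equation A4 into an average over $\tau>0$ with weight

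$$
\tau^{\nu-1}(1-2\tau/k)_+^{(k+1)/2}.
$$

This weight is bounded by $\tau^{\nu-1}e^{-\tau}$ and converges to it pointwise. For fixed $\tau$, Taylor expansion gives $\arccos(\cos\alpha/\rho)=\alpha-(\tau/k)\cot\alpha+O(k^{-2})$. By Equation A1,

$$
\Psi_k(\cos\alpha/\rho)=-\sin\alpha\,\cos(k\alpha-\tau\cot\alpha)+o(1).
$$

Since $|\Psi_k|\le1$, dominated convergence yields

$$
\frac{a_k(\cos\alpha)}{B_k}=-\sin\alpha\;\operatorname{Re}\Big[\frac{e^{ik\alpha}}{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}e^{-(1+i\cot\alpha)\tau}\,d\tau\Big]+o(1).
$$

The integral equals $\Gamma(\nu)(1+i\cot\alpha)^{-\nu}$, and $1+i\cot\alpha=e^{i(\pi/2-\alpha)}/\sin\alpha$. This proves Equation A5.

Now fix $\theta\ne0$. For $k\ge2$, only $r>|\theta|$ contributes to Equation 3. On this event set $\alpha=\arccos(\theta/r)$. Theorem 1(c) permits another use of dominated convergence, giving

$$
\frac{\lambda_k(\theta)}{B_k^2}=\mathbb E\Big[\mathbf 1_{r>|\theta|}\,r^2\Big(1-\frac{\theta^2}{r^2}\Big)^{D/2}\cos^2\Big((k+\nu)\alpha-\frac{\nu\pi}2\Big)\Big]+o(1).
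$$

Because $\theta\ne0$, the angle $\alpha$ has a density. The Riemann–Lebesgue lemma therefore replaces $\cos^2$ by $1/2$ in the limit. Writing the density of $r$ as $Cr^{D-1}e^{-r^2/2}$ and substituting $t^2=r^2-\theta^2$, the limit is

$$
\frac C2\int_{|\theta|}^\infty(r^2-\theta^2)^{D/2}e^{-r^2/2}\,r\,dr=\frac C2\,e^{-\theta^2/2}\int_0^\infty t^{D+1}e^{-t^2/2}\,dt=\frac D2\,e^{-\theta^2/2}.
$$

This proves Theorem 2. ∎

### 5 Normalized eigenvalues

The trace can be written as

$$
m(\theta)=\mathbb E(G-\theta)_+^2=e^{-\theta^2/2}H(\theta),\qquad H(\theta)=\frac1{\sqrt{2\pi}}\int_0^\infty t^2e^{-\theta t-t^2/2}\,dt.
$$

Both $m$ and $H$ are positive and decrease strictly to zero. By Theorem 2, for each $\theta>0$,

$$
\mu_k(\theta)\sim\frac{DB_k^2}{2H(\theta)}.\tag{A6}
$$

This proves part (a) of the Corollary.

For part (b), we first show that a maximum exists. Evaluating $\mathcal T_\theta(x_1+ix_2)^k$ at $\mathbf e_1$ gives $\lambda_k(\theta)\le\mathbb E_{\mathbf x}K_\theta(\mathbf e_1,\mathbf x)$. Let $\sigma=\|\mathbf e_1+\mathbf x\|/2$, which lies in $(0,1)$ almost surely. The inequality $a_+b_+\le(\frac{a+b}2)_+^2$ gives, for $\theta\ge0$,

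$$
K_\theta(\mathbf e_1,\mathbf x)\le\mathbb E_G(\sigma G-\theta)_+^2=\sigma^2m(\theta/\sigma)\le m(\theta)\,e^{-\theta^2(\sigma^{-2}-1)/2}.
$$

By dominated convergence, $\mu_k(\theta)\to0$ as $\theta\to\infty$. Since $\mu_k$ is continuous and nonnegative, it attains its maximum on $[0,\infty)$.

Finally, fix $T>0$. Theorem 1(c) gives $\mu_k(\theta)\le DB_k^2/m(T)$ for all $\theta\in[0,T]$ and $k\ge2$. Choose $\theta'>0$ with $2H(\theta')<m(T)$. By Equation A6, $\mu_k(\theta')$ exceeds this bound for all sufficiently large $k$, so every maximizer then exceeds $T$. Since $T$ was arbitrary, $\theta_k\to\infty$. ∎
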